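# Completeness and Blow-up in Reduced Obstacle Avoidance Problems on Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the connected Lie groups on which the reduced equations of variational obstacle avoidance can be integrated for all time, whatever the left-invariant metric. For smooth potentials with bounded gradient, they are exactly the nilpotent groups of step at most two. Every other connected Lie group carries a non-empty open set of left-invariant metrics for which every such potential, including zero, has solutions that blow up in finite time. The proof rests on a topological criterion: blow-up occurs whenever the unit vectors that do not generate geodesic one-parameter subgroups form a set of non-zero Euler characteristic. The criterion is applied to rigid bodies on $\mathrm{SO}(3)$ and $\mathrm{SE}(2)$, and to groups on which every left-invariant metric leads to blow-up.

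## 1. Introduction

Path planning for mechanical systems often calls for curves on a Riemannian manifold that join prescribed positions and velocities with little acceleration. The critical points of the total squared covariant acceleration are the Riemannian cubics [15, 2]. Obstacles are handled by adding an artificial potential to the action, and the resulting critical points are called modified cubics [1]. They satisfy a fourth-order equation that can rarely be solved in closed form.

Goodman and Colombo [5] reduced this equation by symmetry on an arbitrary Lie group with a left-invariant metric, and on its Riemannian homogeneous spaces. Their aim was a system on the Lie algebra suitable for numerical integration, even when the metric is not bi-invariant. They later treated sufficient conditions [6] and collision avoidance [7] in the same framework. The design of potentials on groups without a bi-invariant metric is proposed in [5] as a direction for further work.

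Integrating the reduced system, for instance within a shooting method, presupposes that the solution exists on the whole time interval. For geodesics this follows from conservation of speed, but cubics have no such conservation law. The closest earlier results we know of are those of Pauley and Noakes [16], for zero potential. They showed that cubics extend indefinitely on complete locally symmetric spaces of non-negative curvature, and that some cubics fail to do so in strictly negative curvature. Most left-invariant metrics belong to neither class.

A related question asks which groups have complete *geodesics* for all left-invariant *indefinite* metrics. Two-step nilpotent groups have this property [8], as do compact groups and several other families [3]. We show that for modified cubics of Riemannian metrics, nilpotency of step at most two is both sufficient and necessary.

Our contributions are the following, with all potentials assumed smooth and of bounded gradient.

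(i) In Proposition 3.1, we prove global existence for every left-invariant metric and every potential on a nilpotent group of step at most two.

(ii) In Theorem 4.2, we give a sufficient condition for blow-up that depends only on the topology of the set of geodesic vectors. It applies to all potentials simultaneously and to all nearby metrics.

(iii) In Theorem 5.2, our main result, we prove the converse of (i). On every other connected Lie group, there is a non-empty open set of left-invariant metrics for which no potential gives global existence.

(iv) In Corollary 4.7, we exhibit groups, including a three-step nilpotent one, on which this failure occurs for every left-invariant metric.

These results concern the initial value problem. They do not affect the equivalence between the reduced and unreduced equations, or the existence of minimizers.

Section 2 puts the reduced equations in a convenient form, and Section 3 treats two-step nilpotent groups. Section 4 develops the blow-up criterion and applies it to rigid bodies and almost abelian groups. Section 5 deduces the classification by contracting an arbitrary Lie algebra to an almost abelian one.

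## 2. Modified Cubics on Lie Groups

Let $G$ be a connected Lie group of dimension $n$, with Lie algebra $\mathfrak g$. We identify left-invariant metrics on $G$ with inner products on $\mathfrak g$, which gives the set of such metrics its topology. Write $D_t$ for the covariant derivative along a curve and $R$ for the curvature endomorphism.

Given a potential $V:G\to\mathbb R$, the critical points of
$$J(g)=\int\Big(\tfrac12\|D_t\dot g\|^2+V(g)\Big)\,dt$$
are the solutions of
$$D_t^3\dot g+R(D_t\dot g,\dot g)\dot g+\operatorname{grad}V(g)=0, \tag{2.1}$$
see [1]. We call (2.1) *complete* if all its maximal solutions are defined on $\mathbb R$.

A potential is *admissible* if it is smooth and $\|\operatorname{grad}V\|$ is bounded. This condition is independent of the left-invariant metric. It holds for all smooth potentials on a compact group and for all smooth compactly supported potentials. The potentials $\tau/(1+(d(g,g_0)/D)^{2N})$ of [5] are Lipschitz, so they are admissible whenever they are smooth, and otherwise become so after mollification. Some restriction is needed even on $\mathbb R$, where $g(t)=1/(1-t)$ solves (2.1) for $V(g)=-4g^6$.

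### 2.1. The Reduced Equations

Define $\operatorname{ad}^\dagger$ by $\langle\operatorname{ad}^\dagger_\xi\mu,\sigma\rangle=\langle\mu,[\xi,\sigma]\rangle$, and put
$$E(\xi)=\operatorname{ad}^\dagger_\xi\xi,\qquad f(g)=g^{-1}\operatorname{grad}V(g).$$
If $\xi=g^{-1}\dot g$, then $g^{-1}D_t\dot g=\dot\xi-E(\xi)$; see [5, Section 2.1]. Thus $t\mapsto\operatorname{Exp}(t\xi)$ is a geodesic exactly when $E(\xi)=0$. Such a $\xi$ is called a *geodesic vector*.

The map $E$ is homogeneous and quadratic, and $\langle E(\xi),\xi\rangle=0$. Differentiating this identity gives
$$E'(\xi)^T\xi=-E(\xi), \tag{2.2}$$
where $E'$ is the derivative of $E$.

We use the second-order Euler–Poincaré form of the equations [4], with a potential added.

**Lemma 2.1.** *A curve $g$ solves (2.1) if and only if there are curves $\xi,\eta,\mu$ in $\mathfrak g$ such that*
$$\dot g=g\xi,\qquad \dot\xi=E(\xi)+\eta,\qquad \dot\eta=-E'(\xi)^T\eta+\mu,\qquad \dot\mu=\operatorname{ad}^\dagger_\xi\mu-f(g). \tag{2.3}$$

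*Proof.* Take the first three equations as definitions of $\xi,\eta,\mu$. A compactly supported variation $\delta g=g\sigma$ gives $\delta\xi=\dot\sigma+[\xi,\sigma]$. Integrating by parts twice,
$$\begin{aligned}
\delta J&=\int\Big(\big\langle\eta,\tfrac{d}{dt}\delta\xi-E'(\xi)\delta\xi\big\rangle+\langle f,\sigma\rangle\Big)dt\\
&=\int\big(-\langle\mu,\dot\sigma+[\xi,\sigma]\rangle+\langle f,\sigma\rangle\big)dt
=\int\langle\dot\mu-\operatorname{ad}^\dagger_\xi\mu+f,\sigma\rangle\,dt.
\end{aligned}$$
This vanishes for all $\sigma$ exactly when the fourth equation holds. ∎

Left-invariant metrics are complete. Hence a solution extends past a finite time whenever $\xi,\eta,\mu$ stay bounded up to that time.

**Remark 2.2.** Every smooth $V$ has the left-invariant extension $V_{\rm ext}(g,\bar g)=V(g_0\bar g^{-1}g)$ required by assumption **G2** of [5]. The reduced system of [5, Section 3.1] is therefore equivalent to (2.3), with $h=g_0^{-1}g$, and all statements below apply to it.

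## 3. Completeness on Two-Step Nilpotent Lie Groups

**Proposition 3.1.** *If $[\mathfrak g,[\mathfrak g,\mathfrak g]]=0$, then (2.1) is complete for every left-invariant metric and every admissible potential.*

*Proof.* Let $\mathfrak z=[\mathfrak g,\mathfrak g]$, which is central, and let $\mathfrak v=\mathfrak z^\perp$. For $z\in\mathfrak z$, define the skew-symmetric map $j(z)$ on $\mathfrak v$ by $\langle j(z)v,w\rangle=\langle z,[v,w]\rangle$. Then
$$\operatorname{ad}^\dagger_\xi\mu=j(\mu_{\mathfrak z})\xi_{\mathfrak v},\qquad E'(\xi)^T\eta=-j(\xi_{\mathfrak z})\eta_{\mathfrak v}+[\xi_{\mathfrak v},\eta_{\mathfrak v}].$$
The last three equations of (2.3) become
$$\dot\mu_{\mathfrak v}=j(\mu_{\mathfrak z})\xi_{\mathfrak v}-f_{\mathfrak v},\qquad \dot\mu_{\mathfrak z}=-f_{\mathfrak z}, \tag{3.1}$$
$$\begin{aligned}
\dot\eta_{\mathfrak v}&=j(\xi_{\mathfrak z})\eta_{\mathfrak v}+\mu_{\mathfrak v},&\qquad \dot\eta_{\mathfrak z}&=-[\xi_{\mathfrak v},\eta_{\mathfrak v}]+\mu_{\mathfrak z},\\
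\dot\xi_{\mathfrak v}&=j(\xi_{\mathfrak z})\xi_{\mathfrak v}+\eta_{\mathfrak v},& \dot\xi_{\mathfrak z}&=\eta_{\mathfrak z}.
\end{aligned} \tag{3.2}$$

Consider a solution on a bounded interval. Since $f$ is bounded, so is $\mu_{\mathfrak z}$. Put
$$P=1+\|\xi_{\mathfrak v}\|^2+\|\eta_{\mathfrak v}\|^2+\|\mu_{\mathfrak v}\|^2.$$
By skew-symmetry, the terms containing $j(\xi_{\mathfrak z})$ do not contribute to $\dot P$. Hence $|\dot P|\le CP$, and $P$ is bounded by Gronwall's inequality. The remaining two equations then bound $\eta_{\mathfrak z}$ and $\xi_{\mathfrak z}$. ∎

**Remark 3.2.** The conclusion also holds on every Riemannian homogeneous space $G/K$ of such a group. An element of $K$ acts on the tangent space at the base point by a map that is both unipotent and orthogonal, hence by the identity. It therefore acts trivially on $G/K$. Thus $K$ is normal, and $G/K$ is itself a nilpotent group of step at most two with a left-invariant metric.

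## 4. Sufficient Conditions for Blow-up

### 4.1. Self-Similar Solutions

Define a polynomial map $F:\mathfrak g\to\mathfrak g$ by
$$F(x)=2x-3E(x)-E'(x)^TE(x), \tag{4.1}$$
and call $x\neq0$ a *profile* if $F(x)=0$. With $y=x-E(x)$, identity (2.2) gives $F(x)=2y+E'(x)^Ty$. Hence, when $V=0$, each profile yields the solution
$$g(t)=g(0)\operatorname{Exp}\Big(x\log\frac{T}{T-t}\Big),\qquad \xi=\frac{x}{T-t},\qquad \eta=\frac{y}{(T-t)^2},\qquad \mu=0 \tag{4.2}$$
of (2.3), for any $T>0$.

We first show that no admissible potential removes this singularity. Continuing a self-similar solution of a truncated system to the full system is a classical idea [11]. Here $g(t)$ need not converge, and we use only the boundedness and continuity of the force.

**Proposition 4.1.** *Let $x$ be a profile and $V$ an admissible potential. There is $T_0>0$ such that, for every $T\in(0,T_0)$ and every $g_*\in G$, equation (2.1) has a solution on $[0,T)$ with*
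$$g(0)=g_*,\qquad \lim_{t\to T}(T-t)\,g^{-1}\dot g=x.$$
*In particular, (2.1) is not complete.*

*Proof.* Put $T-t=Te^{-s}$ and $(X,Y,Z)=\big((T-t)\xi,(T-t)^2\eta,(T-t)^3\mu\big)$. System (2.3) becomes $dg/ds=gX$, together with
$$\begin{aligned}
dX/ds&=-X+E(X)+Y,\\
dY/ds&=-2Y-E'(X)^TY+Z,\\
dZ/ds&=-3Z+\operatorname{ad}^\dagger_XZ-T^4e^{-4s}f(g).
\end{aligned}$$
Without the force, $(x,y,0)$ is an equilibrium. Let $A$ be the linearization there, and choose $\delta\in(0,4)$ so that $A+\delta I$ has no eigenvalue on the imaginary axis. The variable $u=(u_1,u_2,u_3)=e^{\delta s}(X-x,Y-y,Z)$ satisfies
$$\frac{du}{ds}=(A+\delta I)u+h_u,\qquad h_u=e^{-\delta s}Q(u)-T^4e^{(\delta-4)s}\big(0,0,f(g_u)\big). \tag{4.3}$$
Here $Q$ is a homogeneous quadratic map, and $g_u$ is the solution of $dg/ds=g(x+e^{-\delta s}u_1)$ with $g(0)=g_*$.

Let $P_-$ and $P_+$ be the stable and unstable spectral projections of $A+\delta I$. The kernel
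$$\Gamma(s)=\begin{cases}e^{s(A+\delta I)}P_-,&s\ge0,\\-e^{s(A+\delta I)}P_+,&s<0,\end{cases}$$
decays exponentially in both directions. Let $\mathcal C$ be the set of continuous maps $u:[0,\infty)\to\mathfrak g^3$ with $\sup\|u\|\le\rho$. It is closed and convex in the topology of locally uniform convergence. On $\mathcal C$, define
$$(\mathcal Tu)(s)=\int_0^\infty\Gamma(s-s')h_u(s')\,ds'.$$
We have $\sup\|\mathcal Tu\|\le C(\rho^2+T^4)$, with $C$ independent of $\rho$, $T$ and $g_*$. Choosing first $\rho$ and then $T_0$ small gives $\mathcal T\mathcal C\subset\mathcal C$.

The derivative of $\mathcal Tu$ is $(A+\delta I)\mathcal Tu+h_u$, which is uniformly bounded. Thus $\mathcal T\mathcal C$ is relatively compact by the Arzelà–Ascoli theorem. Continuous dependence of $g_u$ on $u$ over compact intervals, together with dominated convergence, shows that $\mathcal T$ is continuous.

The Schauder–Tychonoff theorem now gives a fixed point, which is a bounded solution of (4.3). For this solution, $X=x+e^{-\delta s}u_1\to x$. ∎

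### 4.2. A Topological Criterion

We look for profiles that survive a change of metric. Call a Lie algebra with an inner product *essential* if there is a bounded open set $\mathcal O\subset\mathfrak g$ such that
$$0\notin\overline{\mathcal O},\qquad F\neq0\ \text{on }\partial\mathcal O,\qquad \deg(F,\mathcal O,0)\neq0,$$
where $\deg$ is the Brouwer degree. An essential algebra has a profile. We will use two further properties.

> **E1:** Being essential is an open condition on the structure constants in an orthonormal basis. In particular, it is an open condition on the inner product of a fixed Lie algebra.
>
> **E2:** Being essential is unchanged when the bracket is multiplied by a constant $c\neq0$.

Property **E1** holds because the coefficients of $F$ depend continuously on the structure constants. Property **E2** holds because the new map is $x\mapsto c^{-1}F(cx)$.

Topological arguments for ray solutions of quadratic differential equations go back at least to Kaplan and Yorke [10]. In our setting, the leading part of $F$ vanishes on the geodesic vectors, and their topology determines the degree. Let $\mathbb S$ be the unit sphere of $\mathfrak g$, and put
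$$U=\{\theta\in\mathbb S:E(\theta)\neq0\}.$$

**Theorem 4.2.** *If $\chi(U)\neq0$, then $\mathfrak g$ is essential. Consequently, for this metric and all sufficiently close left-invariant metrics, (2.1) is incomplete for every admissible potential.*

*Proof.* Let $\varphi=\frac12\|E\|^2$, regarded as a function on $\mathbb S$. Near each zero of this analytic function, the Łojasiewicz gradient inequality [13] gives $\|\operatorname{grad}\varphi\|\ge c\varphi^{\vartheta}$ for some $c>0$ and $\vartheta\in(0,1)$. By compactness, there is $\varepsilon>0$ such that
$$\|\operatorname{grad}\varphi\|>6\varphi\qquad\text{whenever }0<\varphi\le\varepsilon. \tag{4.4}$$
In particular, $\varphi$ has no critical value in $(0,\varepsilon]$. Hence $\Sigma=\{\varphi\ge\varepsilon\}$ is a compact manifold with boundary, and the gradient flow of $\varphi$ makes it a deformation retract of $U$.

For $\lambda\in[0,3]$, put $F_\lambda(x)=2x-\lambda E(x)-E'(x)^TE(x)$, so that $F_3=F$. The map $E'^TE$ is the gradient of the quartic $\frac12\|E\|^2$ on $\mathfrak g$. Therefore, for $\rho>0$ and $\theta\in\mathbb S$,
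$$F_\lambda(\rho\theta)=2\rho\big(1-2\rho^2\varphi(\theta)\big)\theta-\lambda\rho^2E(\theta)-\rho^3\operatorname{grad}\varphi(\theta). \tag{4.5}$$
The last two terms are tangent to $\mathbb S$. At a zero of (4.5), we thus have $\rho\|E(\theta)\|=1$ and
$$\|\operatorname{grad}\varphi(\theta)\|=\lambda\|E(\theta)\|^2\le6\varphi(\theta).$$
By (4.4), this forces $\varphi(\theta)>\varepsilon$.

Choose $0<\rho_0<\rho_1$ with $2\rho_0^2\varphi<1<2\rho_1^2\varphi$ on $\Sigma$, and set
$$\mathcal O=\{\rho\theta:\rho_0<\rho<\rho_1,\ \varphi(\theta)>\varepsilon\}.$$
No $F_\lambda$ vanishes on $\partial\mathcal O$, so $F$ and $F_0$ have the same degree on $\mathcal O$.

View $F_0$ as a vector field on $[\rho_0,\rho_1]\times\Sigma$. Its radial component is positive at $\rho_0$ and negative at $\rho_1$. Its tangential component is a positive multiple of $-\operatorname{grad}\varphi$, which points out of $\Sigma$ along $\partial\Sigma$. The straight-line homotopy from $F_0$ to the product field
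$$\Big(\frac{\rho_0+\rho_1}{2}-\rho\Big)\partial_\rho-\operatorname{grad}\varphi$$
therefore has no zero on the boundary. The first factor has index $-1$. The second has total index $\chi(\Sigma)$ by the Poincaré–Hopf theorem. Thus
$$\deg(F,\mathcal O,0)=-\chi(\Sigma)=-\chi(U)\neq0.$$
The last assertion follows from **E1** and Proposition 4.1. ∎

**Corollary 4.3.** *Let $n\ge2$, and suppose that the geodesic vectors form exactly $k$ lines, with $1\le k<\infty$. If $n$ is even or $k\ge2$, then (2.1) is incomplete for every admissible potential.*

*Proof.* The set $U$ is $S^{n-1}$ with $2k$ points removed. Its Euler characteristic is $2k$ for even $n$, and $2-2k$ for odd $n$. ∎

### 4.3. Example 1: Rigid Bodies on SO(3) and SE(2)

A three-dimensional unimodular Lie algebra has an orthonormal basis in which $[\xi,\sigma]=L(\xi\times\sigma)$, where $L=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)$ [14]. In this basis, $\operatorname{ad}^\dagger_\xi\mu=L\mu\times\xi$ and
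$$E(\xi)=\big((\lambda_2-\lambda_3)\xi_2\xi_3,\ (\lambda_3-\lambda_1)\xi_3\xi_1,\ (\lambda_1-\lambda_2)\xi_1\xi_2\big). \tag{4.6}$$
For a rigid body on $\mathrm{SO}(3)$ with principal moments of inertia $I_i$, we have $\lambda_i=I_i/\sqrt{I_1I_2I_3}$. On $\mathrm{SE}(2)$ we may take $\lambda_1,\lambda_2>0=\lambda_3$, and the metric is flat exactly when $\lambda_1=\lambda_2$ [14].

**Corollary 4.4.** *Let $V$ be admissible. On $\mathrm{SO}(3)$, equation (2.1) is complete if and only if at least two principal moments coincide. On $\mathrm{SE}(2)$, it is complete if and only if the metric is flat.*

*Proof.* If the $\lambda_i$ are distinct, the geodesic vectors form the three coordinate axes, and Corollary 4.3 applies.

For a flat metric, (2.1) lifts to a Euclidean equation with bounded fourth derivative, which is complete.

It remains to consider $\mathrm{SO}(3)$ with, say, $\lambda_1=\lambda_2$. Since $L$ is positive definite and
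$$\tfrac{d}{dt}\langle L\mu,\mu\rangle=-2\langle L\mu,f\rangle,$$
the variable $\mu$ is bounded on bounded intervals. By (4.6), $E$ is unchanged when $L$ is replaced by $L-\lambda_1I$, which defines a nilpotent bracket of step at most two. Thus $\xi$ and $\eta$ satisfy (3.2) for that bracket. These equations bound $\eta_{\mathfrak v}$, $\xi_{\mathfrak v}$, $\eta_{\mathfrak z}$ and $\xi_{\mathfrak z}$ in turn. ∎

**Remark 4.5.** If $\lambda_2-\lambda_1=\lambda_3-\lambda_2=c\neq0$, substitution in (4.1) shows that
$$x=c^{-1}\big(1/\sqrt2,\ 3,\ 1/\sqrt2\big)$$
is a profile. On $\mathrm{SO}(3)$, the cubic (4.2) then makes infinitely many turns about a fixed axis in finite time. Such metrics can be arbitrarily close to the bi-invariant one. Hence local symmetry cannot be dropped from the extension theorem of [16], even for almost constant positive curvature.

### 4.4. Example 2: Almost Abelian Lie Groups

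Let $B$ be an endomorphism of a Euclidean space $W$. Denote by $\mathfrak a_B$ the orthogonal sum $\mathbb Re_0\oplus W$, with $\|e_0\|=1$, $[W,W]=0$ and $[e_0,v]=Bv$. Writing $(a,v)$ for $ae_0+v$, we have
$$E(a,v)=\big(-\langle Bv,v\rangle,\ aB^Tv\big). \tag{4.7}$$
Let $r$ be the rank of $B$, and let $n_+$ and $n_-$ be the numbers of positive and negative eigenvalues of $B+B^T$.

**Lemma 4.6.** *For $\mathfrak a_B$ we have $\chi(U)=4\bar r-2\bar n_+-2\bar n_-$, where a bar denotes the residue in $\{0,1\}$ modulo $2$. In particular, $\mathfrak a_B$ is essential if $r,n_+,n_-$ do not all have the same parity.*

*Proof.* The set $\{E\neq0\}$ is homotopy equivalent to $U$. It is the union of the open sets
$$U_1=\{a\neq0,\ B^Tv\neq0\},\qquad U_2=\{\langle Bv,v\rangle\neq0\}.$$
Up to homotopy, $U_1$ is two copies of $S^{r-1}$, and $U_2$ is the disjoint union of $S^{n_+-1}$ and $S^{n_--1}$. Their intersection $\{a\neq0,\ \langle Bv,v\rangle\neq0\}$ is two copies of $U_2$. With the convention $S^{-1}=\emptyset$, we have $\chi(S^{k-1})=2\bar k$. The formula follows from the Mayer–Vietoris sequence, and the last assertion from Theorem 4.2. ∎

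**Corollary 4.7.** *Suppose that $\mathfrak g$ is isomorphic to $\mathfrak a_B$ as a Lie algebra, where one of the following holds:*

1. *$B$ is nilpotent of rank two on $\mathbb R^3$. This is the three-step nilpotent Engel algebra.*
2. *$B$ is diagonalizable over $\mathbb R$ with exactly two eigenvalues, of opposite signs, whose multiplicities are not both even. This includes the Lie algebra of $\mathrm{Sol}$.*
3. *$W\neq0$ and $B$ is a non-zero multiple of the identity.*

*Then every inner product on $\mathfrak g$ has a profile. Hence (2.1) is incomplete for every left-invariant metric and every admissible potential.*

*Proof.* Given an inner product, take a unit normal to $W$ as $e_0$. This only multiplies $B$ by a non-zero constant.

In case 1, $B+B^T$ is traceless. It is also non-zero, because a non-zero skew-symmetric map is not nilpotent. Thus $n_\pm\ge1$ and $n_++n_-\le3$, so one of $n_\pm$ equals $1$, while $r=2$.

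In case 2, the form $\langle Bv,v\rangle$ is positive on one eigenspace and negative on the other. Hence $n_\pm$ are the two multiplicities, and $r=n_++n_-$. Lemma 4.6 applies in both cases.

In case 3, (4.7) shows that $F$ preserves each plane $\mathbb Re_0\oplus\mathbb Rv$, and restricts there to the map $F$ of that subalgebra. The subalgebra has $r=1$ and $n_++n_-=1$, so it has a profile. ∎

The metrics in case 3 have constant negative curvature [14], so for $V=0$ their incompleteness is contained in [16].

## 5. Classification of Lie Groups

To pass from these examples to a general group, we use the fact that an open condition on structure constants transfers from a contraction of a Lie algebra back to the algebra itself. This principle is familiar from the study of curvature; see [12]. We first need a suitable metric on the contracted algebra.

### 5.1. Choice of Metric on an Almost Abelian Lie Algebra

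Lemma 4.6 alone does not always suffice. For $B=\operatorname{diag}(1,1,-1,-1)$, for example, every inner product gives $\chi(U)=0$. In such cases we obtain a non-zero local degree from a three-dimensional subalgebra.

**Proposition 5.1.** *Let $B$ be an endomorphism of a finite-dimensional real vector space $W$. If $B^2\neq0$ and $B$ is not a multiple of the identity, then $W$ has an inner product for which $\mathfrak a_B$ is essential.*

*Proof.* Let $m$ be the minimal polynomial of $B$. Its degree is at least two.

*Case 1: $\deg m\ge3$.* Choose a basis of the form $w,Bw,B^2w,w_4,w_5,\dots$, and declare
$$u_1=w,\qquad u_2=\varepsilon Bw,\qquad u_3=\varepsilon^2B^2w,\qquad u_i=\varepsilon^2w_i\quad(i\ge4)$$
to be orthonormal. The map $\varepsilon B$ sends $u_1$ to $u_2$ and $u_2$ to $u_3$. It sends every other $u_i$ to a vector whose coordinates are $O(\varepsilon)$.

As $\varepsilon\to0$, its matrix therefore tends to a matrix of rank two with quadratic form $v_2(v_1+v_3)$. The limit has $(r,n_+,n_-)=(2,1,1)$, so it is essential by Lemma 4.6. Properties **E1** and **E2** give the claim for small $\varepsilon$.

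*Case 2: $m(t)=t^2-\alpha t+\beta$, with $(\alpha,\beta)\neq(0,0)$.* By the rational canonical form, $W$ is a direct sum of invariant subspaces $W_1,\dots,W_k$. Each is either a cyclic plane with characteristic polynomial $m$, or a line on which $B$ acts by a root of $m$. We may assume that $W_1$ is a plane.

Make the summands mutually orthogonal. On a plane $W_i$ with cyclic vector $w$, declare $w$ and $Bw/\kappa_i$ to be orthonormal, where $\kappa_i>0$. The restriction of $B$ is then
$$B_i=\begin{pmatrix}0&-\beta/\kappa_i\\ \kappa_i&\alpha\end{pmatrix},\qquad\text{and we set}\quad \Delta_i:=\operatorname{tr}(B_iB_i^T)-\operatorname{tr}(B_i^2)=\Big(\kappa_i+\frac{\beta}{\kappa_i}\Big)^2.$$

We can choose $\kappa_1$ so that $\mathfrak a_{B_1}$ is essential and $\Delta_1>0$. If $\beta\neq0$, any large $\kappa_1$ works, since it gives $(r,n_+,n_-)=(2,1,1)$. If $\beta=0$, any small $\kappa_1$ works by **E1**, since the limit $\operatorname{diag}(0,\alpha)$ has $r=1$ and $n_++n_-=1$. On the other planes, choose $\kappa_i$ so large that $\Delta_i>\Delta_1$.

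Put $\omega=\langle Bv,v\rangle$. Equations (4.1) and (4.7) give
$$F(a,v)=\big(2a+3\omega-a\|B^Tv\|^2,\ M(a,\omega)v\big), \tag{5.1}$$
where
$$M(a,\omega)=2I-3aB^T-a^2BB^T-\omega(B+B^T).$$
The map $M$ preserves each $W_i$; denote its blocks by $M_i$. We claim that at every profile $(a,v)$ of $\mathfrak a_{B_1}$, the blocks with $i\ge2$ are invertible.

By (5.1), a profile has $a\neq0$ and $v\neq0$. Set $c=\omega/a$ and $\nu=(c+1)(c+2)$. The first component of (5.1) gives $2+3c=\|B^Tv\|^2\ge0$, so $\nu>0$. Moreover,
$$M=\nu I-\big(aB+(c+3)I\big)\big(aB^T+cI\big).$$
Let $\psi(t)=\nu-(at+c+3)(at+c)$, and let $t_1,t_2\in\mathbb C$ be the roots of $m$. For $2\times2$ matrices $P_1,P_2$, we have
$$\det(\nu I-P_1P_2)=\nu^2-\nu\operatorname{tr}(P_1P_2)+\det P_1\det P_2.$$
Replacing $B_i^T$ by $B_i$ turns $M_i$ into $\psi(B_i)$, and changes only the trace term in this formula. On each plane, therefore,
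$$\det M_i=\psi(t_1)\psi(t_2)-\nu a^2\Delta_i.$$
Since $M_1v=0$, it follows that
$$\psi(t_1)\psi(t_2)=\nu a^2\Delta_1>0.$$
On a line, $M_i$ equals $\psi(t_1)$ or $\psi(t_2)$, and so is non-zero. On a plane with $i\ge2$, we obtain $\det M_i=\nu a^2(\Delta_1-\Delta_i)\neq0$. This proves the claim.

Let $F^1$ be the map (4.1) of $\mathfrak a_{B_1}$, and let $\mathcal O_1$ be a set as in the definition of an essential algebra. For $z=(a,v)\in\mathfrak a_{B_1}$, let $M^\perp(z)$ be the restriction of $M(a,\langle B_1v,v\rangle)$ to $W_2\oplus\dots\oplus W_k$. By the claim, $\det M^\perp$ does not vanish at the zeros of $F^1$ in $\mathcal O_1$. Additivity and excision allow us to shrink $\mathcal O_1$ so that the degree stays non-zero and $\det M^\perp$ has a constant non-zero sign on $\overline{\mathcal O_1}$.

For $w\in W_2\oplus\dots\oplus W_k$, formula (5.1) gives, uniformly for $z\in\overline{\mathcal O_1}$,
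$$F(z,w)=\big(F^1(z)+O(\|w\|^2),\ M^\perp(z)w+O(\|w\|^3)\big).$$
For small $\rho$, the error terms can be removed by a homotopy without zeros on the boundary of $\mathcal O_1\times\{\|w\|<\rho\}$. The resulting map has a block triangular Jacobian, and its degree is
$$\operatorname{sign}(\det M^\perp)\deg(F^1,\mathcal O_1,0)\neq0.$$
Thus $\mathfrak a_B$ is essential. ∎

### 5.2. The General Case

**Theorem 5.2.** *For a connected Lie group $G$, the following are equivalent:*

1. *$G$ is nilpotent of step at most two, that is, $[\mathfrak g,[\mathfrak g,\mathfrak g]]=0$.*
2. *Equation (2.1) is complete for every left-invariant metric and every admissible potential.*
3. *For each metric in a dense set of left-invariant metrics, some admissible potential makes (2.1) complete.*

*If these conditions fail, there is a non-empty open set of left-invariant metrics that have a profile. For each of them and every admissible potential, solutions as in Proposition 4.1 start from every point of $G$ and blow up in arbitrarily short time.*

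*Proof.* Proposition 3.1 shows that 1 implies 2, and 2 clearly implies 3. Suppose that 1 fails. By Proposition 4.1, it suffices to find a non-empty open set of inner products with a profile.

We first show that the open set
$$\mathcal P=\{x\in\mathfrak g:\operatorname{ad}_x^2(\mathfrak g)\not\subset\mathbb Rx\}$$
is non-empty. Otherwise $\operatorname{ad}_x^3=0$ for all $x$. If $x\neq0$ and $[x,[x,y]]=cx$, then $-c$ is an eigenvalue of the nilpotent map $\operatorname{ad}_{[x,y]}$, so $c=0$. Hence $\operatorname{ad}_x^2=0$ for all $x$. The trilinear map $[x,[y,z]]$ is then alternating, and the Jacobi identity gives $3[x,[y,z]]=0$. This contradicts our assumption.

For $x\in\mathcal P$, let $B_x$ be the map induced by $\operatorname{ad}_x$ on $\mathfrak g/\mathbb Rx$. By definition, $B_x^2\neq0$.

*Case 1: some $B_x$ is not a multiple of the identity.* Identify $\mathfrak g/\mathbb Rx$ with a complement $W$ of $\mathbb Rx$. Give $W$ the inner product of Proposition 5.1, with orthonormal basis $u_1,\dots,u_{n-1}$. Define an inner product on $\mathfrak g$ by declaring
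$$x,\ \varepsilon u_1,\ \dots,\ \varepsilon u_{n-1}$$
to be orthonormal. In this basis,
$$[x,\varepsilon u_i]=B_x(\varepsilon u_i)+O(\varepsilon)\,x,$$
and all coordinates of $[\varepsilon u_i,\varepsilon u_j]$ are $O(\varepsilon)$. The structure constants therefore converge to those of $\mathfrak a_{B_x}$; this is an Inönü–Wigner contraction [9]. By **E1**, the inner product is essential for small $\varepsilon$, and so are all inner products sufficiently close to it.

*Case 2: $B_x$ is a multiple of the identity for every $x\in\mathcal P$.* The multiple is $\ell(x)=\operatorname{tr}(\operatorname{ad}_x)/(n-1)$, and $\ell$ is a non-zero linear functional. For linearly independent $x,y\in\mathcal P$,
$$[x,y]-\ell(x)y+\ell(y)x\in\mathbb Rx\cap\mathbb Ry=\{0\}.$$
This bilinear expression vanishes on a non-empty open set of pairs, hence identically. Thus $\ker\ell$ is an abelian ideal on which each $\operatorname{ad}_x$ acts as $\ell(x)I$; this is Milnor's special example [14]. By case 3 of Corollary 4.7, every inner product has a profile. ∎

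## 6. Conclusions

For smooth potentials with bounded gradient, the reduced obstacle avoidance equations of [5] are complete for all left-invariant metrics exactly when the group is nilpotent of step at most two. On any other connected group, including $\mathrm{SO}(3)$, $\mathrm{SE}(2)$ and $\mathrm{SE}(3)$, there is a non-empty open set of metrics for which no potential in this class prevents blow-up. A method that integrates these equations for general inertia must therefore restrict its initial data or detect singularities.

Two questions remain open here. The first is the size of the set of initial data that blow up: our construction prescribes the initial position but not the initial velocity, and gives no bound on the measure of that set. The second is to decide completeness for each individual metric, since Theorem 4.2 gives no information when $\chi(U)=0$.
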